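# Root Sampling under Widening: Bayes Adaptive Search Trees Whose Width Does Not Grow with Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayes adaptive tree search over an ensemble of $K$ world models must represent each continuous outcome by finitely many children. Progressive widening draws these children independently. This invalidates root sampling, the device that lets a planner avoid belief updates. We ask whether the children can be chosen so that root sampling stays exact, and how many are then needed to carry the belief through a deep search.

Exactness can always be restored at the price of a factor $K$ in width. Our main result concerns problems with finitely many next states per action and arbitrary continuous signals, such as rewards. Every signal distribution can be replaced by a fixed list of $O_K(\varepsilon^{-(K-1)/2}\log^{K-1}(1/\varepsilon))$ of its own outcomes so that root sampling is exact and every Bayes-optimal value changes by at most $\varepsilon$. The same list works for every horizon, prior, action space and return in $[0,1]$. Its size is optimal up to the logarithm. In contrast, independent widening needs width linear in the depth, and no quantizer of bounded size works at all depths.

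## 1 Introduction

Offline model-based reinforcement learning often represents its uncertainty by an ensemble of world models. Chen et al. (2024) treat the correct member as the hidden parameter of a Bayes Adaptive Markov Decision Process (BAMDP; Duff, 2002) and plan by tree search.

In discrete problems, the planner BAMCP (Guez et al., 2013) needs no belief updates. Each simulation draws one member at the root and follows it, and the members that reach a node are distributed according to the posterior there. For continuous outcomes, Chen et al. use double progressive widening (DPW; Couëtoux et al., 2011). They observe that DPW breaks the argument for root sampling, so they store an explicit belief at every node.

Explicit beliefs leave a defect in the tree. Each child holds the right posterior, but the children do not average to the belief of their parent. A planner can therefore select actions whose sampled children happen to favor an optimistic member, and these gains accumulate with depth. Yet there are only $\log K$ nats to learn, however deep the search goes. **Can the children be chosen so that root sampling is exact, and does a fixed number of them then carry the belief to any depth?**

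Our contributions are: (1) a widening rule that keeps root sampling exact in every continuous ensemble BAMDP; (2) as the main result, an error bound independent of depth and action space, when each action has finitely many next states and signals are arbitrary; (3) lower bounds showing that the width is optimal up to logarithms and that independent widening has no such guarantee.

## 2 Background

An ensemble BAMDP has members $1,\dots,K$, with $K\ge2$, and a horizon $H$. The true member $\theta$ is drawn from a prior $b_0$. States record all earlier states and actions. In state $s$, the agent picks an action $a$ from an arbitrary nonempty set. Member $i$ then draws a next state $s'\sim P_i(\cdot|s,a)$ and a *signal* $x\sim R_i(\cdot|s')$ in a standard Borel space. The agent observes both.

The return at depth $H$ is $G_i(s)\in[0,1]$. When the signal is a noisy reward, $G_i$ is the normalized discounted sum of member $i$'s mean rewards, including any fixed state-action penalty.

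**Assumption 2.1 (Finite branching).** For each $(s,a)$, the distributions $P_i(\cdot|s,a)$ have finite support.

This holds throughout, except in Proposition 4.2. It covers bandits and tabular MDPs with continuous rewards. It also covers deterministic continuous dynamics observed through noise, where the state is the action history.

For the signal at a given state, put $\lambda=\sum_iR_i$ and $r_i=dR_i/d\lambda$. We take $r(x)$ in the probability simplex. Write $\odot$ for the coordinatewise product. For $w\in\mathbb R_+^K$, the optimal values satisfy $V_s(w)=\langle w,G(s)\rangle$ at depth $H$, and otherwise
$$V_s(w)=\sup_aQ_s(w,a),\qquad Q_s(w,a)=\sum_{s'}\int V_{s'}\big(w\odot P(s'|s,a)\odot r(x)\big)\,\lambda(dx).\tag{1}$$
Here $r$ and $\lambda$ belong to $s'$. Each $V_s$ is monotone, convex and positively homogeneous, with $0\le V_s(w)\le\|w\|_1$.

The *independent tree* of width $m$ draws $m$ independent outcomes from the predictive distribution at every chance node. Each gets weight $1/m$ and its exact posterior. This models DPW capped at $m$ children, and we denote its optimal value by $V^{\rm iid}_m$. We compare exact optimal values of trees, which isolates the error due to widening. Constants in $O_K$ and $\lesssim$ depend only on $K$.

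## 3 Related Works

**Planning with continuous outcomes:** Sparse sampling (Kearns et al., 2002), polynomial upper confidence trees (Auger et al., 2013) and particle belief planners (Lim et al., 2023) allow continuous state noise. Their guarantees deteriorate with depth. The convergence exponent in Chen et al. (2024), for example, is $1/(10H)$. Kong and Indelman (2026) give a recent finite-time analysis based on partitioning the observation space.

Sunberg and Kochenderfer (2018) show that DPW with unweighted particles fails in partially observed problems. Guez et al. (2014) retain root sampling by replacing the tree with function approximation. Hoey and Poupart (2005) partition observations without loss, but their partition depends on the value function. Moment matching is standard for scenario trees (Høyland and Wallace, 2001).

**Finite approximation of experiments:** For one observation, quantization to $m$ symbols loses $O_K(m^{-2/(K-1)})$ in mutual information (Kartowsky and Tal, 2017), and this is sharp (Tal, 2017). Repeated observations are harder. Keeping a fixed fraction of a small amount of information can require unboundedly many symbols (Bhatt et al., 2021; Pensia et al., 2024). Numerical privacy accounting likewise uses grids that grow with the number of compositions (Gopi et al., 2021).

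**Our exponent is thus familiar from one-step problems. The new statement, to our knowledge, is that it holds uniformly over all horizons and all adaptive policies.**

## 4 Methodology

Section 4.1 identifies the children for which root sampling is exact. Section 4.2 specifies what else they must preserve, and Section 4.3 gives the overall guarantee.

### 4.1 The Key Role of Balance

Suppose a chance node has children $x_1,\dots,x_m$, and a simulation carrying member $i$ enters child $j$ with probability $\hat R_i(j)$.

**Lemma 4.1.** *Root sampling reproduces the posterior at every reachable child, for every prior, if and only if $\hat R_i(j)=\hat\lambda_jr_i(x_j)$ for nonnegative weights satisfying*
$$\sum_j\hat\lambda_j\,r(x_j)=(1,\dots,1).\tag{2}$$

*Proof.* Exactness says that $b\odot\hat R(j)$ is proportional to $b\odot r(x_j)$. For positive $b$, this means $\hat R(j)=\hat\lambda_jr(x_j)$, which then gives exactness for all $b$. Equation (2) says that each $\hat R_i$ sums to one. ∎

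We call a finitely supported measure $\hat\lambda$ satisfying (2) a *skeleton*. The condition says that the children's beliefs average to the parent's belief. The next result applies this notion to the whole outcome $(s',x)$ and does not use Assumption 2.1. Its proof is in Appendix A.

**Proposition 4.2.** *Every chance node has a random skeleton with at most $K$ children and mean $\lambda$. Consider any ensemble BAMDP with Borel kernels and returns and finite action sets. Give each chance node the average of $m$ independent such skeletons. Then root sampling is exact, and the optimal value $\hat V$ of the tree satisfies*
$$\mathbb E|\hat V-V|\le2\,\mathbb E|V_m^{\rm iid}-V|.$$

The bound of $K$ children cannot be lowered, because the members may have disjoint supports.

### 4.2 Matched Skeletons

A fixed error per step would accumulate with depth. We instead make the error at a node proportional to the information it reveals. This requires treating each scale of likelihood ratio separately.

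**Cells:** Fix $\eta=2^{-L}$ for an integer $L\ge1$, and put $\delta=\eta^{14}$. Cut the extended real line into bins at
$$\pm\delta,\ \pm2\delta,\ \pm4\delta,\ \dots,\ \pm\tfrac12,\ \pm1,\ \pm2,\ \pm3,\ \dots,\ \pm8L.$$
Each cut point belongs to the bin nearer zero. The central bin is *tiny*, the two unbounded bins are *extreme*, and the others are *regular*. Two signals lie in the same *cell* if the same coordinates of $r$ vanish and every $\log(r_i/r_k)$ with $r_k>0$ lies in the same bin.

There are $O_K(L^{K-1})$ cells. To see this, fix the zero coordinates and the order of the positive ones. There are $O(L)$ bins for each of the at most $K-1$ consecutive log-ratios. Every other log-ratio is a sum of consecutive ones of the same sign, so only $O_K(1)$ bins remain possible for it.

**Local coordinates:** Let $C$ be a cell of positive mass. A *reference* for $C$ is a member $k$ with $r_k>0$ on $C$. Given $k$, put
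$$u_i=r_i/r_k,\qquad \bar u_i=R_i(C)/R_k(C),\qquad d_i=\min\{1,|\log\bar u_i|\}.$$
Call member $i$ tiny, regular or extreme according to the bin of $\log u_i$. Since $\bar u_i$ is an average of $u_i$, the same bin contains $\log\bar u_i$.

For $i\ne k$, let $y_i=(u_i/\bar u_i-1)/d_i$ if $i$ is regular, and $y_i=0$ otherwise. A regular bin has length at most $d_i$. Hence $u_i\ge\bar u_i/e$ for regular $i$, and $y\in[-2,2]^{K-1}$.

We measure accuracy by the barycentric transport cost of Gozlan et al. (2017),
$$T(\mu,\mu')=\inf_{Y\sim\mu,\;Y'\sim\mu'}\big(\mathbb E\,|Y-\mathbb E[Y'|Y]|^2\big)^{1/2},$$
where the infimum is over couplings. This cost is not symmetric. It satisfies the triangle inequality, by gluing two couplings into a Markov chain.

**Definition 4.3.** Two measures $\lambda,\lambda'$, each integrating $r$ to $(1,\dots,1)$, are *$\eta$-matched* if the following hold for every cell $C$ charged by either of them and every reference $k$:

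- **(M1)** $\int_Cr\,d\lambda=\int_Cr\,d\lambda'$.
- **(M2)** $\int_Cu_iu_jr_k\,d\lambda=\int_Cu_iu_jr_k\,d\lambda'$ whenever $|\log u_i|,|\log u_j|\le1$ on $C$.
- **(M3)** The laws $\mu,\mu'$ of $y$ under the normalized restrictions of $r_k\lambda,r_k\lambda'$ to $C$ satisfy $T(\mu,\mu')<\eta$ and $T(\mu',\mu)<\eta$.

Condition (M3) controls informative signals. Condition (M2) controls very weak signals, which matter only through their accumulated variance.

**Theorem 4.4.** *If the signal measure at every state is replaced by an $\eta$-matched one, then the new values satisfy $|V_s(b)-V'_s(b)|\lesssim\eta$ for every state $s$ and belief $b$.*

**Theorem 4.5.** *Every signal measure has an $\eta$-matched skeleton with $O_K(\eta^{-(K-1)/2})$ children in each cell.*

The proofs are in Appendices B and C.

### 4.3 Overall Guarantee

**Theorem 4.6 (Main result).** *Let $0<\varepsilon\le1/2$. To every $K$-tuple of signal distributions one can assign a skeleton with*
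$$O_K\big(\varepsilon^{-(K-1)/2}\log^{K-1}(1/\varepsilon)\big)$$
*children, depending only on that tuple and $\varepsilon$, with the following property. In any BAMDP satisfying Assumption 2.1, replace every signal by its skeleton. Then root sampling is exact, and*
$$|\hat Q_s(b,a)-Q_s(b,a)|\le\varepsilon\qquad\text{for all states }s,\text{ beliefs }b\text{ and actions }a.$$

*Proof.* Take $\eta$ to be a power of $1/2$ comparable to a small multiple of $\varepsilon$. Theorem 4.5 and the count of cells give the size, and Lemma 4.1 gives exactness. Apply Theorem 4.4 after restricting the action set at $s$ to $\{a\}$. ∎

No assumption is made on the smoothness, dimension or overlap of the signal distributions. With finitely many actions, the new BAMDP is finite and BAMCP runs on it without beliefs. By truncation, the bound extends to normalized infinite-horizon returns, uniformly in the discount factor.

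## 5 Evaluation

We test Theorem 4.6 against the alternatives on worst-case instances. The proofs are in Appendix D.

### 5.1 The Benefit of Balance

**Proposition 5.1.** *For every $H$, there is a BAMDP with two members, two actions and scalar Gaussian signals in which every policy has value $1/2$ and, for every $m$,*
$$\mathbb E\,V_m^{\rm iid}\ge\frac12+\frac1{68}\min\{1,\sqrt{H/m}\}.$$
*Every tree built from skeletons has value exactly $1/2$.*

Independent widening therefore needs width $\Omega(H/\varepsilon^2)$ for small $\varepsilon$, even though each of its nodes holds the exact posterior.

### 5.2 Optimality of the Width

**Proposition 5.2.** *There is a $K$-tuple of signal distributions for which every list of $m$ children, with any probabilities and beliefs, causes error $\Omega_K(m^{-2/(K-1)})$ in some problem of depth two.*

This is the volume argument familiar from quantization (compare Tal, 2017). With Theorem 4.6, it shows that unlimited depth costs at most a polylogarithmic factor in width over depth two.

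### 5.3 Ablation Study

One might instead merge signals into $m$ classes. The multiscale obstruction of Bhatt et al. (2021) and Pensia et al. (2024) rules this out. We include a short proof in our setting.

**Proposition 5.3.** *For every $m$, there are two-member problems in which every quantization of the signals into $m$ classes loses value arbitrarily close to $1/2$.*

Assumption 2.1 cannot simply be dropped from Theorem 4.6 either. If the next state is uniform on $[0,1]$, the return may be zero on a given finite list and one elsewhere.

## 6 Conclusion

Root sampling is compatible with widening exactly when the children are balanced. Suitably matched children carry the belief to any depth, at a width that is optimal up to logarithms. The result concerns width and value error, and the full tree remains exponential in depth. We have not bounded the cost of computing the skeletons, and we do not know whether the logarithmic factor is necessary.

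## A Exact Root Sampling

The following form of Carathéodory's theorem is classical (see von Weizsäcker and Winkler, 1979). The explicit proof shows that it can be carried out measurably in parameters.

**Lemma A.1.** *Let $\mu$ be a probability measure and $f_1,\dots,f_q$ bounded measurable functions. There is a random probability measure $\sigma$ with at most $q+1$ atoms such that $\mathbb E\sigma=\mu$ and $\sigma f_l=\mu f_l$ for all $l$.*

*Proof.* Start from a point mass drawn from $\mu$, and impose the constraints one at a time. Let $\Pi$ be the current law of $\sigma$, and put $D=\sigma f_l-\mu f_l$. Leave the part of $\Pi$ with $D=0$ unchanged. Replace the rest by drawing a pair with $D(\sigma_1)<0<D(\sigma_2)$ from the measure
$$\frac{D(\sigma_2)-D(\sigma_1)}{\mathbb E\max(D,0)}\,\Pi(d\sigma_1)\Pi(d\sigma_2)$$
and returning the mixture of the pair that has $D=0$. Since $\mathbb ED=0$, this measure has mass $\Pi(D\ne0)$ and the mean of $\sigma$ is unchanged. Earlier constraints are preserved.

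While more than $q+1$ atoms remain, some nonzero signed measure on them annihilates $1,f_1,\dots,f_q$. Move along it until an atom vanishes, choosing between the two directions so as to preserve the mean. ∎

*Proof of Proposition 4.2.* Apply the lemma to $\lambda/K$ and $r_1,\dots,r_{K-1}$, then multiply by $K$. This gives the random skeleton. Averages of skeletons are skeletons, so root sampling is exact. We keep the children of different skeletons as distinct nodes.

At each node with belief $b$, select one child from each skeleton $\sigma$, independently and with probabilities $\langle b,r\rangle\sigma$. The selected subtree is distributed as the independent tree. Given the skeleton tree, any policy has mean value on the subtree equal to its value on the skeleton tree. Hence $\hat V\le\mathbb E[V_m^{\rm iid}\mid\text{skeleton tree}]$.

Likewise, each policy of the original problem is evaluated without bias, so $\mathbb E\hat V\ge V$. Therefore
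$$\mathbb E|\hat V-V|\le2\,\mathbb E(\hat V-V)_+\le2\,\mathbb E(V_m^{\rm iid}-V)_+.\qquad∎$$

## B Proof of the Depth-Free Comparison

This appendix proves Theorem 4.4. By symmetry, it suffices to bound $V-V'$ from above, and we may start at the root. Section B.1 defines an intermediate *shadow* process. Section B.2 compares it with the original process. Sections B.3 and B.4 bound its value by $V'$, and Section B.5 concludes.

Separating small from large likelihood ratios is classical in the theory of limit experiments (Le Cam, 1986). The smoothing in Section B.3 adapts an idea of Krylov (2000).

### B.1 Preamble and Definitions

The value $V_s$ is the supremum over deterministic measurable policies that use finitely many actions. This follows from (1) by backward induction: value vectors lie in $[0,1]^K$, so finitely many continuation policies approximate $V_{s'}$ uniformly on the simplex. Fix such a policy. It reaches only finitely many states.

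**Information budget.** For $t\ge1$, let $b_t$ be the posterior just before the $t$-th signal. Define
$$J_t(C)=\sum_{i,k}\sqrt{b_t(i)b_t(k)}\int_C(\sqrt{r_i}-\sqrt{r_k})^2\,d\lambda,\qquad J_t=\sum_CJ_t(C).$$
The function $\sum_{i,k}\sqrt{b(i)b(k)}$ is concave and lies in $[0,K]$. State transitions do not increase its mean. By Bayes' rule, the $t$-th signal lowers its conditional mean by exactly $J_t/2$. Thus
$$\mathbb E\sum_tJ_t\le2K.\tag{3}$$

**Live members.** If $J_1+\dots+J_t\le1/\eta$, let
$$S_t=\{i:b_{t'}(i)\ge\eta\text{ for all }1\le t'\le t\}.$$
Otherwise let $S_t=\emptyset$. On histories of zero likelihood, put $J_t=0$ and $S_t=\emptyset$. These sets decrease with $t$.

At the first time that $b_t(i)<\eta$, the event $\theta=i$ has conditional probability below $\eta$. Together with (3) and Markov's inequality, this gives $\Pr(\theta\notin S_H)\le3K\eta$. With $Z=G_\theta(s_H)\mathbf 1\{\theta\in S_H\}$, we obtain
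$$\mathbb E\,G_\theta(s_H)\le\mathbb EZ+3K\eta.\tag{4}$$

**The shadow process.** Fix a history just before a signal and drop the index $t$. Ignore cells to which no live member gives mass. For every other cell $C$, choose a reference $k\in S$ maximizing $b_kR_k(C)$. Call $C$ *quiet* if $|\log u_i|\le\eta^6$ on $C$ for all $i\in S$, and *loud* otherwise. Since $\eta^6$ is a cut point, a loud cell has some $j\in S$ with $|\log u_j|>\eta^6$ throughout $C$.

For a loud cell, take a coupling $(Y,Y')$ witnessing $T(\mu,\mu')<\eta$. Lift it to signals $(X,X')$ by drawing $X$ given $Y$ and $X'$ given $Y'$ independently. Their laws are the normalized restrictions of $r_k\lambda$ and $r_k\lambda'$, and $\mathbb E[Y'|X]=\mathbb E[Y'|Y]$. For $i\in S$ and $x\in C$, set
$$\tilde r_i(x)=r_k(x)\,\mathbb E[u_i(X')\mid X=x].\tag{5}$$
In all other cases set $\tilde r_i=r_i$. By (M1), $\int_C\tilde r_i\,d\lambda=R_i(C)$, so each $\tilde r_i$ is a probability density.

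The shadow process has the same prior, policy and state transitions as the original one, and draws signals from $\tilde r_\theta\lambda$. The quantities $b_t,J_t,S_t$ remain the same functions of the history. Write $\tilde{\mathbb E}$ for its expectation.

### B.2 From the Original Process to the Shadow

Let $\psi(p,q)=\min\{2|p-q|,(p-q)^2/(\eta q)\}$, omitting the second term when $q=0$. Let $\phi(v)=v+\eta v(1-v)$, which is concave and $2$-Lipschitz on $[0,1]$.

Let $\alpha$ and $\alpha'(x)$ be the shadow conditional expectations of $Z$, given $\theta$ and the history, just before and just after a signal. Put $D=\alpha'-\alpha$, so that $|D|\le1$ and $\int D\tilde r_\theta\,d\lambda=0$. Then
$$\int\phi(\alpha')r_\theta\,d\lambda-\phi(\alpha)\le\int\big(2|D||r_\theta-\tilde r_\theta|-\eta D^2\tilde r_\theta\big)\,d\lambda\le\int\psi(r_\theta,\tilde r_\theta)\,d\lambda.$$
State transitions agree in the two processes, so they do not increase the mean of $\phi(\alpha)$. Telescoping under the original law gives
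$$\mathbb EZ\le\tilde{\mathbb E}Z+\frac\eta4+\mathbb E\sum_t\sum_ib_t(i)\int\psi(r_i,\tilde r_i)\,d\lambda.\tag{6}$$

**Lemma B.1.** *For each loud cell and each $i\in S$,*
$$b_i\int_C\psi(r_i,\tilde r_i)\,d\lambda\le96\,\eta\,J(C).$$

*Proof.* We may assume $R_i(C)>0$. Cauchy–Schwarz and the choice of $k$ give
$$J(C)\ge\sqrt{b_ib_k}\Big(\sqrt{R_i(C)}-\sqrt{R_k(C)}\Big)^2\ge4b_iR_i(C)\sinh^2\big(\tfrac14\log\bar u_i\big).\tag{7}$$

*Regular $i$.* Here $\tilde r_i\ge r_k\bar u_i/e$ and $r_i-\tilde r_i=r_k\bar u_id_i(Y_i-\mathbb E[Y_i'|Y])$. By the second term in $\psi$, the integral is at most $e\eta d_i^2R_i(C)$. By (7), $J(C)\ge b_iR_i(C)d_i^2/4$. The claim holds with constant $4e$.

*Extreme $i$.* By the first term in $\psi$, the integral is at most $4R_i(C)$. Apply (7) and $\sinh^2(2L)\ge1/\eta$.

*Tiny $i$.* Both $r_i/r_k$ and $\tilde r_i/r_k$ lie in $[e^{-\delta},e^\delta]$, so the integral is at most $6\eta^{14}R_k(C)$. Since $C$ is loud, some $j\in S$ has $|\sqrt{u_j}-1|\ge\eta^6/4$ on $C$. As $b_j,b_k\ge\eta$, this gives $J(C)\ge\eta^{13}R_k(C)/16$. ∎

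Combining the lemma with (3) and (6) yields
$$\mathbb EZ\le\tilde{\mathbb E}Z+(192K^2+1)\eta.\tag{8}$$

### B.3 One Step of the Shadow

Fix a smooth probability density $\chi$ supported in $[0,1]$. Let $\zeta_1/\eta,\dots,\zeta_K/\eta$ be independent with density $\chi$, and put
$$U_s(w)=\mathbb E\,V'_s(w\odot e^\zeta).$$
This function is monotone, convex and positively homogeneous, and $V'_s\le U_s\le e^\eta V'_s$. Averaging (1) shows that, for every action,
$$U_s(w)\ge\sum_{s'}\int U_{s'}\big(w\odot P(s'|s,a)\odot r\big)\,d\lambda'.\tag{9}$$

**Lemma B.2.** *There is $\kappa=\kappa(K)$ such that, for every $w\ge0$ supported on $S$,*
$$\int U_s(w\odot\tilde r)\,d\lambda\le\int U_s(w\odot r)\,d\lambda'+\kappa\eta^2\|w\|_1J.$$

*Proof.* We argue cell by cell. Ignored cells contribute zero to both integrals. On a loud cell, (5), homogeneity and Jensen's inequality give the inequality with no error term.

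On a quiet cell, both integrands equal $r_kf(u_S)$, where $u_S=(u_i)_{i\in S}$ and
$$f(v)=\int_{\mathbb R^S}V'_s(w\odot e^z)\prod_{i\in S}\frac1\eta\,\chi\Big(\frac{z_i-\log v_i}{\eta}\Big)\,dz.$$
On the box $|\log v_i|\le\eta^6$, differentiating the kernel bounds all third derivatives of $f$ by $O_K(\eta^{-3}\|w\|_1)$. So $f$ differs there from its quadratic Taylor polynomial at $\mathbf 1$ by $O_K(\eta^3\|w\|_1|v-\mathbf 1|^2)$.

By (M1) and (M2), both that polynomial and $|u_S-\mathbf 1|^2$ have equal integrals under $r_k\lambda$ and $r_k\lambda'$. Finally,
$$\int_C|u_S-\mathbf 1|^2r_k\,d\lambda\le9\sum_{i\in S}\int_C(\sqrt{r_i}-\sqrt{r_k})^2\,d\lambda\le9J(C)/\eta.$$
Summing over cells proves the lemma. ∎

### B.4 Backward Induction

Let $h$ be a history of $t$ complete steps, ending in state $s$. Let $\alpha_i(h)$ be the shadow expectation of $G_i(s_H)\mathbf 1\{i\in S_H\}$ when member $i$ continues from $h$. Put $\rho_t=(1/\eta-J_1-\dots-J_t)_+$. We claim that
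$$\langle w,\alpha(h)\rangle\le U_s(w)+\kappa\eta^2\|w\|_1\rho_t\qquad\text{for all }w\ge0.\tag{10}$$

**Base step.** At depth $H$, we have $\alpha(h)\le G(s)$ and $U_s(w)\ge\langle w,G(s)\rangle$.

**Inductive step.** Let $a$ be the action chosen at $h$, and consider a next state $s'$. Put $w'=w\odot P(s'|s,a)$, and let $w''$ be its restriction to $S_{t+1}$. If $S_{t+1}$ is empty, then $s'$ contributes zero to the left side of (10).

Otherwise $\rho_{t+1}=\rho_t-J_{t+1}$. By the induction hypothesis, Lemma B.2 and monotonicity, the contribution of $s'$ is at most
$$\int U_{s'}(w''\odot\tilde r)\,d\lambda+\kappa\eta^2\|w''\|_1\rho_{t+1}\le\int U_{s'}(w'\odot r)\,d\lambda'+\kappa\eta^2\|w'\|_1\rho_t.$$
Summing over $s'$ and applying (9) proves (10).

### B.5 Conclusion of the Proof

At the root, (10) gives $\tilde{\mathbb E}Z\le e^\eta V'(b_0)+\kappa\eta$. By (4) and (8), the policy has value at most $V'(b_0)+O_K(\eta)$. Taking the supremum over policies proves Theorem 4.4. ∎

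## C Construction of Matched Skeletons

This appendix proves Theorem 4.5. Put $n=K-1$. We remove children by repeated partial coloring, a strategy used for graph sparsifiers by Reis and Rothvoss (2020). We use three published results.

- **Bronshtein (1976).** Convex functions on $[-2,2]^n$ with supremum norm and Lipschitz constant at most $M$ have a uniform $tM$-net of size $\exp(O_n(t^{-n/2}))$, for $0<t\le1$.
- **Bourgain and Milman (1987).** A symmetric convex body $A\subset\mathbb R^N$ and its polar satisfy $\operatorname{vol}(A)\operatorname{vol}(A^\circ)\ge c^N/N!$, for an absolute $c>0$.
- **Reis and Rothvoss (2023, Theorem 6, with shift zero).** Let $B\subset\mathbb R^N$ be symmetric and convex with standard Gaussian measure at least $e^{-aN}$. Let $W$ be a subspace of dimension at least $N/2$. Then $c(a)B\cap W\cap[-1,1]^N$ contains a point with at least $N/4$ coordinates equal to $\pm1$, where $c(a)$ depends only on $a$.

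### C.1 Convex Test Functions

Let $\mu$ be a finitely supported probability measure on $[-2,2]^n$. Let $\mathcal F(\mu)$ consist of the convex functions $F:\mathbb R^n\to\mathbb R$ with $\mu F=0$ that have subgradients $g$ at the atoms satisfying $\int|g|^2d\mu\le1$. This class is convex and contains zero.

The next proof follows the description of optimal barycentric couplings in Gozlan and Juillet (2020).

**Lemma C.1.** *For a finitely supported probability measure $\mu'$, both $T(\mu,\mu')$ and $T(\mu',\mu)$ are at most $2\sup_{F\in\mathcal F(\mu)}|\mu'F|$.*

*Proof.* Take an optimal coupling $(Y,Y')$ for either cost, and call that cost $T$. We may assume $T>0$. Put $\bar Y=\mathbb E[Y'|Y]$ and $\beta(Y)=Y-\bar Y$.

By first-order optimality, the coupling maximizes $\mathbb E\langle\beta(Y),Y'\rangle$ with $\beta$ held fixed. Linear programming duality then gives a function
$$F(z)=\max_y\{\langle\beta(y),z\rangle-c(y)\}$$
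whose maximum at $z=Y'$ is attained by $y=Y$.

Suppose $Y'\sim\mu$. The subgradients $\mathbb E[\beta(Y)|Y']$ have $L^2(\mu)$ norm at most $T$. Also,
$$\mathbb EF(Y)-\mathbb EF(Y')\ge\mathbb E\langle\beta(Y),Y-Y'\rangle=T^2.$$
Centering $F/T$ proves the claim.

Suppose $Y\sim\mu$. The region where an affine piece is maximal is convex. Hence $\beta(Y)\in\partial F(\bar Y)$ and $\mathbb EF(\bar Y)=\mathbb EF(Y')$. The convex function $\tilde F(z)=\min_v\{F(v)+|z-v|^2/2\}$ therefore has gradient $\beta(Y)$ and value $F(\bar Y)+|\beta(Y)|^2/2$ at $Y$. Since $\tilde F\le F$, we get $\mathbb E\tilde F(Y)-\mathbb E\tilde F(Y')\ge T^2/2$. Centering $\tilde F/T$ proves the claim. ∎

**Lemma C.2.** *For $0<\tau\le1$, the class $\mathcal F(\mu)$ is covered by $\exp(O_n(\tau^{-n/2}))$ balls of radius $O_n(\tau)$ in $L^1(\mu)$.*

*Proof.* Shift $F$ so that it vanishes at an atom where $|g|\le1$. Recentering at the end at most doubles the error. For $l\ge0$, let $F_l$ be the maximum of the supporting planes at atoms where $|g|\le2^l$. Its Lipschitz constant and its supremum norm on the cube are $O_n(2^l)$.

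On the atoms, $F=F_0+\sum_{l\ge1}D_l$, where $D_l=F_l-F_{l-1}\ge0$. By Chebyshev's inequality, $\mu(D_l>0)\le4^{1-l}$.

Approximate $F_0$ within $\tau$ by Bronshtein's theorem. Put $t_l=\tau2^{l/2}$. If $t_l\le1$, applying the theorem to $F_l$ and $F_{l-1}$ approximates $D_l$ uniformly within $2^lt_l$, from a fixed set of size $\exp(O_n(t_l^{-n/2}))$. Subtract $2^lt_l$ from the approximation and take its positive part. The result lies between $0$ and $D_l$, so its $L^1(\mu)$ error is at most
$$2\cdot2^lt_l\cdot4^{1-l}=8\tau2^{-l/2}.$$
These errors sum to $O(\tau)$, and the logarithms of the net sizes sum to $O_n(\tau^{-n/2})$.

Discard the layers with $t_l>1$. Each has $L^1(\mu)$ norm $O_n(2^{-l})$, for a total of $O_n(\tau^2)$. ∎

### C.2 Removing Children

Fix a cell $C$. Partition it into finitely many pieces on which $y$ has diameter at most $\eta/3$ for every reference. Apply Lemma A.1 within each piece to the at most $K+K^3$ functions in (M1) and (M2). This gives a finitely supported measure satisfying both conditions. Coupling within pieces shows that all costs in (M3) are at most $\eta/3$.

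Now let $\lambda_0$ be a measure on $N\ge2(K+K^3)$ points $x_j\in C$ satisfying (M1) and (M2). For each reference $k$, let $y^k$ be its local coordinates. Let $\mu_k$ be their law under the weights $\omega^k_j=r_k(x_j)\lambda_0(x_j)/R_k(C)$. Define the convex sets
$$A_k=\big\{\big(\omega^k_jF(y^k(x_j))\big)_{j\le N}:F\in\mathcal F(\mu_k)\big\}.$$
Put $\tau=N^{-2/n}$. Let $A$ be the closure of $\tau B_1+\sum_k(A_k-A_k)$, where $B_1$ is the unit ball of $\ell_1^N$.

By Lemma C.2, $A$ is covered by $e^{O_K(N)}$ translates of $O_K(\tau)B_1$. Hence $\operatorname{vol}(A)\le e^{O_K(N)}\tau^N/N!$, and Bourgain–Milman gives $\operatorname{vol}(\tau A^\circ)\ge e^{-O_K(N)}$. Since $A\supset\tau B_1$, we have $\tau A^\circ\subset[-1,1]^N$. Its Gaussian measure is therefore also at least $e^{-O_K(N)}$.

Let $W$ be the subspace of vectors $\xi$ for which $(1+\xi)\lambda_0$ preserves the integrals in (M1) and (M2). Its dimension is at least $N/2$. The theorem of Reis and Rothvoss gives $\xi\in W\cap[-1,1]^N$ with at least $N/4$ coordinates equal to $\pm1$ and
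$$|\langle\xi,v\rangle|\lesssim\tau\qquad\text{for all }k\text{ and all }v\in A_k.$$
After a change of sign if needed, at least $N/8$ coordinates equal $-1$. The measure $(1+\xi)\lambda_0$ is nonnegative and has at most $7N/8$ atoms. By Lemma C.1, its transport costs to and from $\lambda_0$ are $O_K(N^{-2/n})$ for every reference.

Repeat until at most $m$ atoms remain, where $m\ge2(K+K^3)$. The costs are bounded by a geometric series with sum $O_K(m^{-2/n})$. Some $m=O_K(\eta^{-n/2})$ makes this at most $\eta/3$, and the triangle inequality gives (M3). Doing this in every cell proves Theorem 4.5. ∎

## D Proofs of the Lower Bounds

### D.1 Independent Widening

Under either action, let the two members emit $\mathcal N(0,1)$ and $\mathcal N(g,1)$, with $g=1/(2\sqrt H)$. Let state transitions be deterministic, the prior uniform, and $G=(1,0)$. The value of a policy is the mean of its final belief in member 1. This is $1/2$ in the true problem and in every tree of skeletons.

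At belief $p$, put $v=p(1-p)$, and let $\xi$ be the change in belief after a true signal. The two Gaussians have total variation distance at least $g/3$. Both of their $\chi^2$ divergences equal $e^{g^2}-1$. Bayes' rule and convexity of $z\mapsto1/z$ give
$$\mathbb E\xi=0,\qquad\mathbb E|\xi|\ge\frac v{3\sqrt H},\qquad\mathbb E\xi^2\le v^2(e^{g^2}-1)\le\frac1{32H}.$$

In the independent tree, always choose the action whose children have the larger average belief, and follow a uniformly random child. Let $\xi_j,\xi_j'$ be the increments under the two actions. By symmetry, Khintchine's inequality and Cauchy–Schwarz, the conditional drift is
$$\frac1{2m}\,\mathbb E\Big|\sum_j(\xi_j-\xi_j')\Big|\ge\frac{\mathbb E|\xi_1-\xi_1'|}{2\sqrt{2m}}\ge\frac v{6\sqrt{2mH}}.$$
The selected increment has second moment at most $2\,\mathbb E\xi^2\le1/(16H)$.

Let $D=\mathbb Ep_H-1/2$ be the total drift. Expanding $p(1-p)$ at each step gives $\mathbb Ev_t\ge1/4-D-1/16$. So either $D>1/16$, or $\mathbb Ev_t\ge1/8$ for all $t$ and $D\ge\sqrt{H/m}/(48\sqrt2)$. This proves Proposition 5.1. ∎

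### D.2 Arbitrary Lists of Children

Let the signal space be the simplex, with $r(x)=x$ and $\lambda$ equal to $K$ times the uniform distribution. Under the uniform prior, the posterior is a uniform point $X$.

After the signal, let the agent choose a point $a$ of the simplex and receive $G_i=1-|e_i-a|^2/2$. At belief $b$, its expected return is $(1+|b|^2-|b-a|^2)/2$.

Let $b^1,\dots,b^m$ be the children's beliefs. Compare the problem that allows every $a$ with the problem that allows only these $m$ points. The tree assigns them the same value. Their true values differ by $\frac12\mathbb E\min_j|X-b^j|^2$.

This difference is $\Omega_K(m^{-2/(K-1)})$, because $m$ balls of radius $c_Km^{-1/(K-1)}$ cover at most half the simplex when $c_K$ is small. One of the two problems has at least half this error, which proves Proposition 5.2. ∎

### D.3 Quantization

Fix an integer $M$ and put $\beta=4^{-M-1}$. Under a probability measure $\nu$, let $\xi$ equal each of $\pm2^l\sqrt\beta$ with probability $4^{-l}/2$, for $l=1,\dots,M$, and let it be zero otherwise. Let the members emit $(1\pm\xi)\nu$. Then $\mathbb E_\nu\xi^2=M\beta$.

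For a class $C$ of probability $p>0$, splitting the levels at $2^l=p^{-1/2}$ gives $\int_C|\xi|\,d\nu\le3\sqrt{\beta p}$. The conditional mean $\bar\xi$ of $\xi$ given one of $m$ classes therefore satisfies $\mathbb E_\nu\bar\xi^2\le9m\beta$.

The Hellinger affinity of one signal is $\mathbb E_\nu\sqrt{1-\xi^2}\le1-M\beta/2$. After quantization it is at least $1-9m\beta$.

Let the agent guess the member after $\lceil1/(\beta\sqrt M)\rceil$ signals, under the uniform prior. As $M\to\infty$, the affinity of the full record tends to $0$, and that of any quantized record tends to $1$. The optimal success probabilities tend to $1$ and $1/2$ respectively. This proves Proposition 5.3. ∎
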